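# A Short Convergence Proof for Variance-reduced Shuffling Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*— Jiang, Zeng, Xie and Sun proved that their variance-reduced shuffling gradient algorithm with momentum has last-iterate error $\mathcal O(1/T)$ after $T$ epochs on smooth convex finite sums, for arbitrary permutations. This paper gives a short, self-contained proof of that theorem, including its explicit constant. We show that a whole epoch satisfies the same three-point inequality as one exact gradient step. The classical analysis of Nesterov's method then applies with no error term. The argument covers every nondecreasing step-size sequence bounded by $1/(4L)$, where $L$ is the smoothness constant. In particular, a constant step-size gives the faster rate $\mathcal O(1/T^2)$.**

## I. Introduction

Many estimation and learning problems ask for the minimizer of an average of $n$ smooth convex functions. Shuffling gradient methods process these functions one at a time, each exactly once per epoch, in a deterministic or random order. Their individual steps are biased, so a convergence proof must control how far the iterates move within an epoch. Mishchenko et al. [1] obtained the rate $\mathcal O(1/T^{2/3})$ for the average iterate after $T$ epochs. Liu and Zhou [2] extended it, up to logarithmic factors, to the last iterate. A recent survey is [3].

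Momentum and variance reduction each improve this rate. Tran et al. [4] applied Nesterov's momentum [5] once per epoch and proved an $\mathcal O(1/T)$ bound that depends on the gradient variance at a solution. Malinovsky et al. [6] used the SVRG estimator [7] and proved a variance-free $\mathcal O(1/T)$ bound for the average iterate. Jiang et al. [8] combined the two techniques in an algorithm called VRSGM. Their main result, [8, Theorem 3.1], is a variance-free $\mathcal O(1/T)$ bound for the last iterate.

The proof in [8], which is the only one we know of, has three stages. It first rewrites the objective and takes over the derivation of [4, Lemma 1], which gives a perturbed Nesterov estimate with free parameters $\epsilon_k$. It then bounds the perturbation by optimality gaps along two sequences. Finally, it absorbs the accumulated errors through numerical inequalities that tie $\epsilon_k$ to a geometrically growing step-size of order $1/(LT)$.

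This paper shows that no error needs to be carried from one epoch to the next. It makes three contributions.

- We bound the motion within an epoch by twice the net displacement of that epoch, using only Lipschitz continuity of the gradients and the triangle inequality. As a result, an epoch obeys the three-point inequality of an exact gradient step.
- We deduce [8, Theorem 3.1] with the same assumptions, step-sizes and explicit constant. No lemma of [4] or [8] is used, and there are no auxiliary parameters to tune.
- The same proof gives the rate $\mathcal O(1/T^2)$ for a constant step-size. To our knowledge, this rate is new for VRSGM.

Several ingredients are borrowed. Inequality (6) below goes back to [1], and a version with an arbitrary comparison point is [2, Lemma D.1]. The potential argument is Nesterov's [5], in the form familiar from [9], [10]. The idea of treating an SVRG epoch as one gradient step, with momentum between epochs, appears in Allen-Zhu [11]. That work samples with replacement and allows nonconvex components. Its epoch inequality holds in expectation and loses a factor of two, which leads to a modified momentum rule. What we add is Lemma 3.1 and the observation that it removes the error from (6) for every permutation.

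Section II recalls the problem and the algorithm, and Section III contains the entire proof. Section IV shows by example that the order $1/T$ is exact for the step-sizes of [8]. Section V concludes.

*Mathematical notations:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^d$. As in [8], $[n]=\{0,\dots,n-1\}$.

## II. Problem Description and Algorithm

Consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i\in[n]}f_i(x). \tag{1}$$

As in [8], let $x_*$ be a minimizer and put $f^*=f(x_*)$. We analyze the algorithm of [8] without modification.

---

**Algorithm 1** VRSGM [8]

Given $x_0$ and step-sizes $\eta_1,\dots,\eta_T$, put $y_0=x_0$. For $k=1,\dots,T$:

1. Choose an arbitrary permutation $(\pi_k^0,\dots,\pi_k^{n-1})$ of $[n]$ and put $y_k^0=y_{k-1}$.
2. For $i=0,\dots,n-1$, compute
$$g_k^i=\nabla f_{\pi_k^i}(y_k^i)-\nabla f_{\pi_k^i}(y_{k-1})+\nabla f(y_{k-1}),\qquad y_k^{i+1}=y_k^i-\frac{\eta_k}{n}g_k^i .$$
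3. Put $x_k=y_k^n$ and $y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$.

---

Let $\bar g_k\triangleq\frac1n\sum_{i\in[n]}g_k^i$. Each component is used once per epoch, so the correction terms in the $g_k^i$ sum to zero. Together with the sum of the inner updates, this gives

$$\bar g_k=\frac1n\sum_{i\in[n]}\nabla f_{\pi_k^i}(y_k^i),\qquad \eta_k\bar g_k=y_{k-1}-x_k. \tag{2}$$

## III. Theoretical Analysis

We work under the assumption of [8].

**Assumption 3.1:** For every $i\in[n]$, the function $f_i$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz.

It has the standard consequence

$$0\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac L2\|x-y\|^2,\qquad x,y\in\mathbb R^d. \tag{3}$$

We begin by comparing the motion within an epoch with its net displacement.

**Lemma 3.1:** Under Assumption 3.1, if $0<\eta_k\le\frac1{4L}$, then

$$\|x_k-y_k^i\|\le 2\|x_k-y_{k-1}\|,\qquad i\in[n].$$

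*Proof:* Let $M=\max_{i\in[n]}\|g_k^i\|$. The epoch consists of $n$ steps of length at most $\eta_kM/n$, so

$$\|y_k^j-y_k^i\|\le\eta_kM,\qquad 0\le i,j\le n. \tag{4}$$

Hence, for every $i\in[n]$,

$$\|g_k^i-\nabla f(y_{k-1})\|=\|\nabla f_{\pi_k^i}(y_k^i)-\nabla f_{\pi_k^i}(y_k^0)\|\le L\eta_kM\le \frac M4 .$$

Thus all the $g_k^i$, and therefore their mean $\bar g_k$, lie in one ball of diameter $M/2$. One of the $g_k^i$ has norm $M$, so $\|\bar g_k\|\ge M/2$. By (4) with $j=n$ and by (2),

$$\|x_k-y_k^i\|\le\eta_kM\le2\eta_k\|\bar g_k\|=2\|x_k-y_{k-1}\|.\qquad\blacksquare$$

This bound yields the three-point inequality for a whole epoch.

**Lemma 3.2:** Under Assumption 3.1, if $0<\eta_k\le\frac1{4L}$, then for all $z\in\mathbb R^d$,

$$2\eta_k\big(f(x_k)-f(z)\big)\le\|y_{k-1}-z\|^2-\|x_k-z\|^2. \tag{5}$$

*Proof:* Apply (3) to $f_{\pi_k^i}$ with $y=y_k^i$, using the upper bound at $x=x_k$ and the lower bound at $x=z$. Subtracting gives

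$$f_{\pi_k^i}(x_k)-f_{\pi_k^i}(z)\le\langle\nabla f_{\pi_k^i}(y_k^i),x_k-z\rangle+\frac L2\|x_k-y_k^i\|^2 .$$

By (2), the average of these inequalities over $i$ is

$$f(x_k)-f(z)\le\langle\bar g_k,x_k-z\rangle+\frac{L}{2n}\sum_{i\in[n]}\|x_k-y_k^i\|^2. \tag{6}$$

Multiply by $2\eta_k$, and use (2), Lemma 3.1 and $4L\eta_k\le1$:

$$\begin{aligned}2\eta_k\big(f(x_k)-f(z)\big)&\le2\langle y_{k-1}-x_k,x_k-z\rangle+\|y_{k-1}-x_k\|^2\\&=\|y_{k-1}-z\|^2-\|x_k-z\|^2.\qquad\blacksquare\end{aligned}$$

The inner iterates and the permutation no longer appear in (5), and the classical potential argument finishes the proof. Part (ii) below is [8, Theorem 3.1], and its last bound is the explicit estimate [8, Eq. (18)].

**Theorem 3.1:** Let Assumption 3.1 hold, and run Algorithm 1 with arbitrary permutations.

(i) If $T\ge1$ and $0<\eta_1\le\dots\le\eta_T\le\frac1{4L}$, then

$$f(x_T)-f^*\le\frac{2\|x_0-x_*\|^2}{\eta_1(T+1)^2}. \tag{7}$$

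(ii) If $T\ge2$ and $\eta_k=\frac{h\alpha^k}{L}$, where $\alpha=1+\frac1T$ and $h=\frac{4}{5\sqrt{e^3}(T+1)}$, then

$$f(x_T)-f^*\le\frac{5\sqrt{e^3}\,TL}{2(T+1)^2}\|x_0-x_*\|^2\le\frac{2L+5\sqrt{e^3}\,TL}{2T(T+2)}\|x_0-x_*\|^2. \tag{8}$$

In particular, $f(x_T)-f^*=\mathcal O\big(L\|x_0-x_*\|^2/T\big)$.

*Proof:* (i) Take the usual auxiliary sequence $v_0=x_0$ and $v_k=\frac{k+1}2x_k-\frac{k-1}2x_{k-1}$. For $1\le k\le T$,

$$x_k=\frac{(k-1)x_{k-1}+2v_k}{k+1},\qquad y_{k-1}=\frac{(k-1)x_{k-1}+2v_{k-1}}{k+1}. \tag{9}$$

The first identity restates the definition of $v_k$. The second reads $y_0=v_0$ for $k=1$, and for $k\ge2$ both of its sides equal $\frac{(2k-1)x_{k-1}-(k-2)x_{k-2}}{k+1}$.

Write $\delta_k=f(x_k)-f^*\ge0$ and $r_k=\|v_k-x_*\|^2$, and choose

$$z=\frac{(k-1)x_{k-1}+2x_*}{k+1}.$$

By (9), $x_k-z=\frac2{k+1}(v_k-x_*)$ and $y_{k-1}-z=\frac2{k+1}(v_{k-1}-x_*)$. Convexity of $f$ and Lemma 3.2 therefore give

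$$\delta_k-\frac{k-1}{k+1}\delta_{k-1}\le f(x_k)-f(z)\le\frac{2(r_{k-1}-r_k)}{\eta_k(k+1)^2}.$$

Multiplying by $(k+1)^2$ and rearranging, we obtain

$$E_k\triangleq(k+1)^2\delta_k+\frac{2r_k}{\eta_k}\le(k^2-1)\delta_{k-1}+\frac{2r_{k-1}}{\eta_k}.$$

For $k=1$, the right side equals $2r_0/\eta_1$. For $k\ge2$, it is at most $E_{k-1}$, because $\eta_k\ge\eta_{k-1}$. Hence $(T+1)^2\delta_T\le E_T\le2r_0/\eta_1$, which is (7).

(ii) These step-sizes increase with $k$. Since $\alpha^T\le e$ and $\sqrt e>\frac85$,

$$L\eta_k\le he=\frac{4}{5\sqrt e\,(T+1)}<\frac1{2(T+1)}<\frac14. \tag{10}$$

So (i) applies with $\eta_1=\frac{4}{5\sqrt{e^3}\,TL}$, which gives the first inequality in (8). The second follows from $(T+1)^2\ge T(T+2)$. $\blacksquare$

**Remark 3.1:** The analysis in [8] measures the inner iterates from the start of the epoch, through $B_k=\frac1n\sum_i\|y_k^i-y_k^0\|^2$. Its estimate closest to Lemma 3.1 is $B_k\le4\eta_k^2\|\nabla f(y_{k-1})\|^2$ [8, Eq. (8)], which is also obtained by bounding a quantity by a fraction of itself. However, $B_k$ enters [8, Eq. (2)] with weight proportional to $1/\epsilon_k$, and the distance terms there lose a factor $1-\epsilon_k$ per epoch. The step-sizes must compensate for both effects. In (6), the error does not depend on $z$, and Lemma 3.1 bounds it by exactly the term that completes the square.

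**Remark 3.2:** For the constant step-size $\eta_k=\frac1{4L}$, which does not require knowing $T$, (7) becomes

$$f(x_T)-f^*\le\frac{8L\|x_0-x_*\|^2}{(T+1)^2},\qquad T\ge1. \tag{11}$$

An epoch uses at most $3n$ component gradients. For fixed $L$ and $\|x_0-x_*\|$, accuracy $\epsilon$ therefore costs $\mathcal O(n\epsilon^{-1/2})$ evaluations, compared with $\mathcal O(n\epsilon^{-1})$ in [8]. This matches the order of Nesterov's full-gradient method. It does not reach the better dependence on $n$ that is available in expectation under sampling with replacement [11].

**Remark 3.3:** The proof takes no expectations. The bounds hold for every realization of a random shuffling, and also for permutations chosen adversarially.

## IV. Example

This section is not needed for Theorem 3.1. It shows analytically that the order $1/T$ in (8) cannot be improved for the step-sizes of [8].

Fix $T\ge2$ and $R>0$, and let $d=1$ and $x_0=R$. Let every $f_i$ equal the Huber function

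$$f(x)=\begin{cases}\frac L2x^2,&|x|\le \frac RT,\\[2pt] \frac{LR}{T}\big(|x|-\frac R{2T}\big),&|x|>\frac RT.\end{cases}$$

Assumption 3.1 holds, $x_*=0$ and $f^*=0$. Since $|f'|\le LR/T$, (2) gives $|\bar g_k|\le LR/T$. For the step-sizes of Theorem 3.1(ii), it follows from (9), (2) and (10) that

$$|v_k-v_{k-1}|=\frac{k+1}2\,\eta_k|\bar g_k|\le\frac R{4T},\qquad 1\le k\le T.$$

Thus $v_k\ge\frac34R$ for all $k\le T$. By (9), $x_T$ is a convex combination of $v_1,\dots,v_T$, so $x_T\ge\frac34R>\frac RT$. Consequently,

$$f(x_T)-f^*\ge\frac{LR}{T}\Big(\frac{3R}4-\frac R{2T}\Big)\ge\frac{L\|x_0-x_*\|^2}{2T}.$$

The gap between (8) and (11) is therefore caused by the step-sizes and is not a loss in the analysis.

## V. Conclusion

For step-sizes at most $1/(4L)$, one epoch of variance-reduced shuffling satisfies the three-point inequality of an exact gradient step, whatever the permutation. The convergence theorem of Jiang et al. follows from this fact and the classical potential argument, and so does an $\mathcal O(1/T^2)$ rate for a constant step-size. The proof makes no use of randomness, and it leaves open whether random permutations give VRSGM a better dependence on $n$.

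## References

[1] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Advances in Neural Inf. Process. Syst.*, vol. 33, 2020, pp. 17309–17320.

[2] Z. Liu and Z. Zhou, "On the last-iterate convergence of shuffling gradient methods," in *Proc. 41st Int. Conf. Mach. Learn.*, 2024. arXiv:2403.07723.

[3] K. Emmanouilidis, "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[4] T. H. Tran, K. Scheinberg, and L. M. Nguyen, "Nesterov accelerated shuffling gradient method for convex optimization," in *Proc. 39th Int. Conf. Mach. Learn.*, PMLR vol. 162, 2022, pp. 21703–21732.

[5] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, no. 2, pp. 372–376, 1983.

[6] G. Malinovsky, A. Sailanbayev, and P. Richtárik, "Random reshuffling with variance reduction: New analysis and better rates," in *Proc. 39th Conf. Uncertainty in Artif. Intell.*, PMLR vol. 216, 2023. arXiv:2104.09342.

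[7] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Advances in Neural Inf. Process. Syst.*, vol. 26, 2013.

[8] X. Jiang, X. Zeng, L. Xie, and J. Sun, "Variance-reduced shuffling gradient descent with momentum for finite-sum minimization," *IEEE Control Syst. Lett.*, 2023. Presented at the 62nd IEEE Conf. Decis. Control, Singapore.

[9] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[10] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[11] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," arXiv:1802.03866, 2018.
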